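# The Attainable Accuracy of Simultaneously Diagonalizable Boundary Conditions for Structured Total Least Squares Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized structured total least squares (RSTLS) problem can be solved globally when one unitary matrix diagonalizes all blurring matrices, as under periodic boundary conditions or, for symmetric blurs, reflexive ones. A diagonalizer with condition number $\kappa$ gives a solution within a factor $\kappa^2$ of optimal. We determine how accurate a linear boundary condition can be under this requirement. Accuracy is measured by the order of the modelling error for smooth images and blurs of fixed support. In one dimension, the supremum of the orders compatible with condition number $\kappa$ is
$$\frac1\pi\arcsin\frac{\kappa^2-1}{\kappa^2+1}\quad\text{for general blurs},\qquad 1+\frac1\pi\arcsin\Big(1-\frac1{\kappa^2}\Big)\quad\text{for symmetric blurs}.$$
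In every fixed dimension, unitary diagonalizers cannot improve on the periodic order $0$ and the reflexive order $1$, whereas bounded condition numbers permit exactly the orders below $1/2$ and $3/2$. Above these thresholds we prove a polynomial lower bound on the condition number, which is sharp in one dimension. The upper bounds come from explicit boundary conditions based on fractional differences.

## 1 Introduction

Given a blurred image $\mathbf b$ and an inexactly known blurring matrix $\mathbf A$, the RSTLS problem corrects the matrix and restores the image at the same time:
$$\text{(RSTLS):}\qquad\min_{\mathbf E\in\mathcal L,\ \mathbf x}\ \|\mathbf E\|_F^2+\|(\mathbf A+\mathbf E)\mathbf x-\mathbf b\|^2+\rho\|\mathbf L\mathbf x\|^2 .$$
Here $\rho>0$, and $\mathcal L$ is the space of blurring matrices. The problem is nonconvex. Beck, Ben-Tal and Kanzow [2] solved it globally when $\mathbf A,\mathbf L\in\mathcal L$ and $\mathcal L$ consists of the matrices diagonalized by a fixed unitary matrix, a *simultaneously diagonalizable* (SD) structure.

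Whether the structure is SD depends on the boundary condition, that is, on the rule that supplies the pixels outside the field of view. Periodic conditions qualify for all point spread functions (PSFs), and reflexive conditions qualify for symmetric PSFs [12]. On a smooth image with $n$ pixels per side, their modelling errors are $O(1)$ and $O(n^{-1})$. The choice matters: in the experiment of [2], it changes the relative restoration error from $0.139$ to $0.096$.

More accurate models with fast transforms are known. Serra-Capizzano's antireflective condition [13] has error $O(n^{-2})$. For symmetric PSFs it is diagonalized by a nonunitary transform [1], whose condition number in one dimension grows like $\sqrt n$ [6]. Donatelli [5] constructed further nonunitary transforms, including one for nonsymmetric PSFs, with moderate conditioning as a stated aim. These works analyze particular transforms. We know of no earlier bound that covers all boundary conditions.

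The main contribution of this paper is such a bound, together with a construction that matches it in one dimension, except that at the threshold order the growth rate is left undetermined. The bound allows nonlocal boundary conditions and arbitrary complex eigenvalues. It shows that the two boundary conditions used in [2] have the best order available under the unitary hypothesis of that paper. The construction shows that a constant-factor guarantee is compatible with almost half an order more.

Several ingredients come from harmonic analysis. Our threshold corresponds to Kadec's constant $1/4$ [10]. The basis property of sine and cosine systems with shifted frequencies was studied by Moiseev [11], and He and Volkmer [8] obtained Riesz bounds such as $1+\sin 2\pi\delta$ for them. Our construction has constants of the same form. The lower bound adapts the angle between past and future of Helson and Szegő [9] to finite matrices whose spectrum need not lie on a circle or a line. The construction uses the quadrature formula associated with Clark measures [3]. Polynomial approximations of $(1-z)^\alpha$ were used by Denisov [4] in a related extremal problem for orthogonal polynomials.

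Section 2 formulates the problem and states the main theorem. The lower bounds are proved in Section 3, and the new boundary conditions are analyzed in Section 4. Section 5 applies them to the RSTLS problem.

### 1.1 Notation

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\operatorname{cond}\mathbf Q=\|\mathbf Q\|\|\mathbf Q^{-1}\|$. The imaginary unit is $\mathbf i$. The mean of $g$ over the unit circle is $\langle g\rangle$. We put $h=1/n$ and $\Omega=\{1,\dots,n\}^d$, where $d$ is fixed and $n$ is sufficiently large. The samples of $f\in C^\infty(\mathbb R^d)$ are $f_n(i)=f(hi)$, $i\in\mathbb Z^d$. Positive constants $c,C$ do not depend on $n$.

## 2 SD Boundary Conditions

### 2.1 Problem Formulation

A *boundary condition* is a linear map $\mathcal B:\mathbb C^\Omega\to\mathbb C^{\mathbb Z^d}$ with $(\mathcal B\mathbf x)|_\Omega=\mathbf x$. A PSF is a finitely supported function $p$ on $\mathbb Z^d$, and its blurring matrix is defined by
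$$\mathbf S(p)\mathbf x=(p*\mathcal B\mathbf x)|_\Omega .$$
Thus the blur is exact away from the boundary. Models that also alter it in the interior, such as those of [5], are not covered.

We consider two classes of PSFs, indexed by $\sigma$. The class $\sigma=0$ contains all PSFs. The class $\sigma=1$ contains the *symmetric* ones, which are even in each coordinate.

We call $\mathcal B$ *SD* for a class if some invertible $\mathbf Q$ makes $\mathbf Q\mathbf S(p)\mathbf Q^{-1}$ diagonal for every $p$ in the class. The infimum of $\operatorname{cond}\mathbf Q$ over these matrices is denoted by $\kappa(\mathcal B)$.

A family $(\mathcal B_n)$ has *order* $\beta$ if, for every fixed $p$ in the class and every $f\in C^\infty(\mathbb R^d)$,
$$\max_{i\in\Omega}\big|\big(\mathbf S(p)(f_n|_\Omega)\big)(i)-(p*f_n)(i)\big|=O(n^{-\beta}).\tag{2.1}$$
By the uniform boundedness principle, (2.1) is then uniform over compact subsets of $C^\infty(\mathbb R^d)$. Periodic ($\sigma=0$) and reflexive ($\sigma=1$) conditions have order $\sigma$ and $\kappa(\mathcal B_n)=1$.

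### 2.2 The Main Result

For $0<\alpha<1/2$ define
$$\kappa_0(\alpha)=\sqrt{\frac{1+\sin\pi\alpha}{1-\sin\pi\alpha}},\qquad\kappa_1(\alpha)=\frac1{\sqrt{1-\sin\pi\alpha}} .$$

**Theorem 2.1** *Let $\sigma\in\{0,1\}$ and $\alpha>0$.*

*(i). In every dimension $d$, every SD family of order $\sigma+\alpha$ satisfies the lower bound in the table.*

*(ii). For $d=1$ and every $\varepsilon>0$, there is an SD family of order $\sigma+\alpha$ that satisfies the upper bound in the table. For general $d$, the $d$-th power of that bound is achieved.*

| Range | Lower bound | Upper bound on $\kappa(\mathcal B_n)$ |
|---|---|---|
| $\alpha<1/2$ | $\liminf\kappa(\mathcal B_n)\ge\kappa_\sigma(\alpha)$ | $\kappa_\sigma(\alpha)+\varepsilon$ |
| $\alpha=1/2$ | $\kappa(\mathcal B_n)\to\infty$ | $C\log n$ |
| $\alpha>1/2$ | $\kappa(\mathcal B_n)\ge cn^{\alpha-1/2}$ | $Cn^{\alpha-1/2}$ |

Solving $\kappa_\sigma(\alpha)=\kappa$ for $\alpha$ gives the formulas in the abstract. The case $\sigma=\alpha=1$ shows that the $\sqrt n$ growth of the one-dimensional antireflective transform is optimal among all second-order SD boundary conditions.

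## 3 Lower Bounds on the Condition Number

In this section $\beta=\sigma+\alpha$. For $\mathbf x\in\mathbb C^\Omega$, let $\mathbf x[i]$ be the *layer* of pixels with first coordinate $i$. The *depth* of this layer is $\min\{i,n+1-i\}$.

Let $\mathbf T$ be the blurring matrix of the unit shift in the first coordinate if $\sigma=0$, and of the sum of the two opposite unit shifts if $\sigma=1$. Whatever the boundary condition,
$$\begin{aligned}(\mathbf T\mathbf x)[i]&=\mathbf x[i+1],&&1\le i<n,&&\text{if }\sigma=0,\\(\mathbf T\mathbf x)[i]&=\mathbf x[i-1]+\mathbf x[i+1],&&1<i<n,&&\text{if }\sigma=1.\end{aligned}\tag{3.1}$$
A *boundary vector* is one supported on the layers not covered by (3.1). The error in (2.1) for $\mathbf T$ is a boundary vector of squared norm $O(n^{d-1-2\beta})$. Exact convolution multiplies constants by $\lambda_*=1+\sigma$.

Given a diagonalizer with $\operatorname{cond}\mathbf Q\le\kappa$, scale it so that $\|\mathbf x\|_Q:=\|\mathbf Q\mathbf x\|$ satisfies
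$$\|\mathbf x\|\le\|\mathbf x\|_Q\le\kappa\|\mathbf x\|.\tag{3.2}$$
The spectral projections $\Pi_\lambda$ of $\mathbf T$ are orthogonal with respect to this norm. For a function $q$ on the spectrum we write $q(\mathbf T)=\sum_\lambda q(\lambda)\Pi_\lambda$.

### 3.1 The Spectral Distribution of a Boundary Vector

In Sections 3.1 and 3.2, $\kappa>1$ is fixed, and $n\to\infty$ along a sequence on which (3.2) holds. Set
$$\delta=\frac{\log^2n}{n},\qquad N=\Big\lfloor\frac n{\log^3n}\Big\rfloor,\qquad s=\frac{\log^5n}{n}.$$
A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. In particular, $e^{-c\delta n}$ and $e^{-csN}$ are negligible.

Write each eigenvalue as $\lambda=z$ if $\sigma=0$, and as $\lambda=z+1/z$ with $|z|\ge1$ if $\sigma=1$. Put $R=\max\{|z|,1/|z|\}$, with $R=\infty$ for $z=0$. We call $\lambda$ *oscillatory* if $R\le e^\delta$ and *localized* otherwise. Let $\Pi$ be the sum of the oscillatory projections.

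Let $\mathbf v$ be an eigenvector for a localized eigenvalue. If $\sigma=0$, then $\mathbf v[i]=z^{i-1}\mathbf v[1]$. If $\sigma=1$, then
$$\mathbf v[i]=z^{1-i}\boldsymbol\xi+z^{i-n}\boldsymbol\eta,\qquad\|\boldsymbol\xi\|+\|\boldsymbol\eta\|\le4\|\mathbf v\|,\tag{3.3}$$
where the inequality follows by taking $i=1,n$ and using $|z|^{1-n}\le1/2$. In both cases,
$$\|\mathbf v[i]\|\le4e^{-\delta(k-1)}\|\mathbf v\|\quad\text{on layers of depth }k.\tag{3.4}$$

The next lemma limits how strongly a boundary vector can concentrate on the eigenvalues near $\lambda_*$. Put $\omega_\lambda=|\lambda-\lambda_*|^{1/(1+\sigma)}$.

**Lemma 3.1** *Let $K=\kappa$ if $\sigma=0$ and $K=\sqrt{2\kappa^2-1}$ if $\sigma=1$. If $0<\gamma<\frac4\pi\arctan\frac1K$, then every boundary vector $\mathbf e$ satisfies*
$$\sum_{\lambda\ \mathrm{oscillatory}}(\omega_\lambda+s)^{-\gamma}\|\Pi_\lambda\mathbf e\|_Q^2\le C\|\mathbf e\|^2 .$$

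**Proof:** Assume $\|\mathbf e\|=1$, and write
$$\|q\|_e^2=\sum_{\lambda\ \mathrm{oscillatory}}|q(\lambda)|^2\|\Pi_\lambda\mathbf e\|_Q^2 ,$$
so that $\|1\|_e\le\kappa$. For an oscillatory eigenvalue put $\theta=\arg z\in(-\pi,\pi]$ and
$$\varphi=\big(1-(1-s)e^{\mathbf i\theta}\big)^{-\gamma/2}.$$
With $t=\tan(\pi\gamma/4)$ we have
$$|\Im\varphi|\le t\,\Re\varphi,\qquad Kt<1.\tag{3.5}$$
Also $|z-1|\le C\omega_\lambda$, and hence $(\omega_\lambda+s)^{-\gamma}\le C|\varphi|^2$. It therefore suffices to prove $\|\Re\varphi\|_e=O(1)$.

Let $F(z)=\sum_{j=0}^NF_jz^j$ be the Taylor polynomial of $(1-(1-s)z)^{-\gamma/2}$. The Taylor coefficients satisfy $F_0=1$ and $0<F_j\le(1-s)^j$, so the omitted tail is negligible for $|z|\le e^\delta$. Since $\delta=o(s)$, uniformly over oscillatory eigenvalues,
$$F(z)=(1+o(1))\varphi,\qquad F(1/z)=(1+o(1))\bar\varphi.\tag{3.6}$$

We will construct functions $a,q$ and a matrix $\mathbf W$ with the following properties:

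(a) $\|\mathbf W\|\le1$ and $\mathbf Wq(\mathbf T)\mathbf e=a(\mathbf T)\mathbf e$.

(b) For each localized $\lambda$ there is a scalar $\mu$ such that $q(\lambda)(\mathbf W-\mu\mathbf I)$ has negligible norm on the eigenspace of $\lambda$, uniformly in $\lambda$.

These properties imply
$$\|a\|_e\le\kappa\|q\|_e+o(1).\tag{3.7}$$
Indeed, apply $\Pi$ to the identity in (a). There are at most $n^d$ localized eigenvalues, and $\Pi$ annihilates their eigenspaces. Thus (b) gives $a(\mathbf T)\Pi\mathbf e=\Pi\mathbf Wq(\mathbf T)\Pi\mathbf e+o(1)$, and (3.7) follows from (3.2).

**Case I: $\sigma=0$.** Let $\mathbf W$ multiply the layers $i\le n/2$ by $-1$ and fix the others. For $0\le j\le N$, the vector $\mathbf T^j\mathbf e$ is supported on the layers $i\ge n-j$, so $\mathbf W$ fixes it.

For $1\le j\le N$ put $\mathbf y_j=\sum_{\lambda\ne0}\lambda^{-j}\Pi_\lambda\mathbf e$. Then $\mathbf T^j\mathbf y_j-\mathbf e$ lies in $\ker\mathbf T$ and is therefore supported on layer $1$. By (3.1),
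$$\mathbf y_j[i+j]=(\mathbf T^j\mathbf y_j)[i]=0,\qquad2\le i\le n-j.$$
Hence $\mathbf W\mathbf y_j=-\mathbf y_j$. Property (a) now holds with
$$q=F(z)-F(1/z)+1,\qquad a=F(z)+F(1/z)-1,\qquad q(0)=a(0)=1.$$

For a localized $\lambda\ne0$, take $\mu=1$ if $|z|>1$ and $\mu=-1$ otherwise. Its eigenvectors satisfy $\|\mathbf W\mathbf v-\mu\mathbf v\|\le2R^{-\lfloor n/2\rfloor}\|\mathbf v\|$, while $|q(\lambda)|\le2(N+1)R^N$. For $\lambda=0$ we have $\mathbf W\mathbf v=-\mathbf v$. This proves (b).

By (3.5)–(3.7),
$$\|\Re\varphi\|_e\le(\kappa t+o(1))\|\Re\varphi\|_e+O(1).$$
Since $\kappa t<1$, this gives the required bound.

**Case II: $\sigma=1$.** Define polynomials $P_j$ by $P_j(z+1/z)=z^j+z^{-j}$, and put $\mathbf u_j=P_j(\mathbf T)\mathbf e$. Then
$$\mathbf u_0=2\mathbf e,\qquad\mathbf u_1=\mathbf T\mathbf e,\qquad\mathbf u_{j+1}=\mathbf T\mathbf u_j-\mathbf u_{j-1},$$
and $\mathbf u_j$ is supported at depths at most $j+1$. For $1\le i\le n/2$ we claim that
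$$\mathbf u_1[i+1]=\mathbf e[i],\qquad\mathbf u_{j+1}[i+1]=\mathbf u_j[i]\quad(1\le j<3N).\tag{3.8}$$
The first identity follows from (3.1). For the second, the recurrence gives
$$\mathbf u_{j+1}[i+1]-\mathbf u_j[i]=\mathbf u_j[i+2]-\mathbf u_{j-1}[i+1].$$
Both terms on the right vanish if $j=1$ or $i+1>n/2$. Otherwise they cancel by induction. The mirror image of (3.8) holds at the other end.

Let $b=\lfloor n/4\rfloor$. For $N<l\le2N$ define
$$(\mathbf W_l\mathbf x)[i]=\begin{cases}\mathbf x[i+l],&i\le b,\\\mathbf x[i-l],&i>n-b,\\0,&\text{otherwise}.\end{cases}$$
Then $\|\mathbf W_l\|\le1$. For $0\le j\le3N$, (3.8) and the support property show that $\mathbf W_l\mathbf u_j$ equals $\mathbf u_{j-l}$, $\mathbf e$ or $0$ according as $j>l$, $j=l$ or $j<l$. With $\chi=\kappa^{-2}-1$, property (a) therefore holds for $\mathbf W_l$ and
$$q_l=\sum_{j=0}^NF_j(P_{l+j}+\chi P_{l-j}),\qquad a=F(z)+F(1/z)+\chi-1.$$
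By (3.3), a localized eigenvector satisfies $\|\mathbf W_l\mathbf v-z^{-l}\mathbf v\|\le8\sqrt n\,R^{-b}\|\mathbf v\|$. Since $|q_l(\lambda)|\le4(N+1)R^{3N}$, property (b) holds uniformly in $l$.

On the oscillatory eigenvalues, (3.6) and $N\delta\to0$ give
$$q_l=2\Re(e^{\mathbf il\theta}g)+o(1)|\varphi|,\qquad g=\varphi+\chi\bar\varphi=\kappa^{-2}(\Re\varphi+\mathbf iK^2\Im\varphi).$$
Let $H$ be the average of $\kappa^2(\Re(e^{\mathbf il\theta}g))^2$ over $N<l\le2N$. We bound $H$ in three ranges.

- If $|\sin\theta|\ge(\log n)/N$, the average of $e^{2\mathbf il\theta}$ is $o(1)$. Using $2\kappa^2=1+K^2$, we obtain
$$H=(1+o(1))\frac{\kappa^2|g|^2}2\le\Big(\frac{1+K^4t^2}{1+K^2}+o(1)\Big)(\Re\varphi)^2.$$
- If $|\sin\theta|<(\log n)/N$ and $|\theta|\le\pi/2$, then $\theta=o(s)$ and $\Im\varphi=o(1)\Re\varphi$. Hence $H\le\kappa^2|g|^2=(\kappa^{-2}+o(1))(\Re\varphi)^2$.
- In the remaining range $|\theta|>\pi/2$, and $H=O(1)$.

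Since $Kt<1$ and $\kappa>1$, there is a constant $\vartheta<1$ such that $H\le\vartheta^2(\Re\varphi)^2+C$ in all three ranges. Sum this inequality with the weights $\|\Pi_\lambda\mathbf e\|_Q^2$, and choose an $l$ whose contribution is at most the average. For this $l$, (3.7) yields
$$\|\Re\varphi\|_e\le(\vartheta+o(1))\|\Re\varphi\|_e+O(1),$$
which completes the proof. $\square$

### 3.2 Bounded Condition Numbers

**Proof of Theorem 2.1(i) for $\alpha\le1/2$:** If $\liminf\kappa(\mathcal B_n)=\infty$, there is nothing to prove. Otherwise fix $\kappa>\liminf\kappa(\mathcal B_n)$ and pass to a subsequence on which (3.2) holds.

Let $\mathbf x_0$ and $\mathbf x_1$ be the samples on $\Omega$ of the functions $1$ and $t_1^{1+\sigma}/(1+\sigma)$, where $t_1$ is the first coordinate. Then
$$(\mathbf T-\lambda_*\mathbf I)\mathbf x_0=\mathbf w_0,\qquad(\mathbf T-\lambda_*\mathbf I)\mathbf x_1=h^{1+\sigma}\mathbf x_0+\mathbf w_1,\tag{3.9}$$
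where $\mathbf w_0,\mathbf w_1$ are boundary vectors of squared norm $O(n^{d-1-2\beta})$. By (3.4), $(\mathbf I-\Pi)\mathbf x_0$ is negligible at depths greater than $n/4$. Consequently $\|\Pi\mathbf x_0\|_Q^2\ge n^d/3$.

Put $\epsilon=1/(4\kappa)$. Apply $\Pi_\lambda$ to the first equation in (3.9) if $|\lambda-\lambda_*|>\epsilon h^{1+\sigma}$, and to the second otherwise. In both cases,
$$\|\Pi_\lambda\mathbf x_0\|_Q^2\le2\epsilon^2\|\Pi_\lambda\mathbf x_1\|_Q^2+C\,\frac{\|\Pi_\lambda\mathbf w_0\|_Q^2+\|\Pi_\lambda\mathbf w_1\|_Q^2}{(\omega_\lambda+h)^{2+2\sigma}}.$$
For $\gamma$ as in Lemma 3.1,
$$(\omega_\lambda+h)^{-2-2\sigma}\le h^{-2-2\sigma}s^\gamma(\omega_\lambda+s)^{-\gamma}.$$
Summing over the oscillatory eigenvalues and using $\|\mathbf x_1\|_Q^2\le\kappa^2n^d$, we obtain
$$\frac{n^d}3\le\frac{n^d}8+Cs^\gamma n^{d+1-2\alpha}.$$
Since $s=n^{-1}\log^5n$, this forces $2\alpha\le1-\gamma$. Letting $\gamma$ increase to its upper limit gives
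$$\alpha\le\frac12-\frac2\pi\arctan\frac1K.$$
Thus $\alpha<1/2$ and $K\ge\tan(\pi/4+\pi\alpha/2)=\kappa_0(\alpha)$. For either value of $\sigma$, this says $\kappa\ge\kappa_\sigma(\alpha)$. Finally, let $\kappa$ decrease to $\liminf\kappa(\mathcal B_n)$. $\square$

**Remark 3.1** *For $\sigma=1$, the quadratic test function is needed. In one dimension, the discrete Krein–von Neumann condition*
$$x_0=x_1-\frac{x_n-x_1}{n-1},\qquad x_{n+1}=x_n+\frac{x_n-x_1}{n-1}$$
*is exact on linear functions and gives a symmetric matrix $\mathbf T$.*

### 3.3 Growing Condition Numbers

**Proof of Theorem 2.1(i) for $\alpha>1/2$:** Let $\mathbf Q$ be any diagonalizer, scaled as in (3.2) with $\kappa=\operatorname{cond}\mathbf Q$. The constants below do not depend on $\mathbf Q$. Let $\mathbf T_k$ be the analogue of $\mathbf T$ in coordinate $k$. The columns of $\mathbf Q^{-1}$ are joint eigenvectors of $\mathbf T_1,\dots,\mathbf T_d$.

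**Case I:** Every joint eigenvalue satisfies $\max_k|\lambda_k-\lambda_*|>h^{1+\sigma}/2$. For the constant image $\mathbf x_0$ we then have
$$n^d\le\|\mathbf x_0\|_Q^2\le4n^{2+2\sigma}\sum_k\|(\mathbf T_k-\lambda_*\mathbf I)\mathbf x_0\|_Q^2\le C\kappa^2n^{d+1-2\alpha},$$
which is the required bound.

**Case II:** Some joint eigenvector $\mathbf v$ has $|\lambda_k-\lambda_*|\le h^{1+\sigma}/2$ for all $k$. Put $\lambda(\tau)=e^{h\tau}$ if $\sigma=0$ and $\lambda(\tau)=2\cosh(h\sqrt\tau)$ if $\sigma=1$. The entire functions $(\lambda(\tau)-\lambda_*)/h^{1+\sigma}$ converge locally uniformly to $\tau$. By Rouché's theorem, $\lambda_k=\lambda(\tau_k)$ for some $|\tau_k|\le1$. Moreover, $|\lambda'(\tau_k)|\ge h^{1+\sigma}/2$.

The recurrence (3.1) with eigenvalue $\lambda(\tau)$ has a basis of solutions obtained by sampling
$$e^{\tau t}\quad(\sigma=0),\qquad\cosh(t\sqrt\tau),\ \ \frac{\sinh(t\sqrt\tau)}{\sqrt\tau}\quad(\sigma=1).$$
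Hence $\mathbf v=f_n|_\Omega$, where $f$ is a linear combination of tensor products of these functions. Normalize its coefficient vector to length one, and put $g=\partial f/\partial\tau_1$.

The functions $f$ and $g$ range over compact subsets of $C^\infty(\mathbb R^d)$, and no such $f$ vanishes identically on $[0,1]^d$. Thus $\|\mathbf v\|\ge cn^{d/2}$. Differentiating the exact recurrence with respect to $\tau_1$ and applying (2.1) to $g$ gives
$$(\mathbf T_1-\lambda_1\mathbf I)(g_n|_\Omega)=\lambda'(\tau_1)\mathbf v+\mathbf w,\qquad\|\mathbf w\|\le Cn^{(d-1)/2-\beta}.$$
The projection $\Pi_{\lambda_1}$ annihilates the left side, fixes $\mathbf v$, and has norm at most $\kappa$. Therefore $|\lambda'(\tau_1)|\|\mathbf v\|\le\kappa\|\mathbf w\|$, which gives $\kappa\ge cn^{\alpha-1/2}$. $\square$

## 4 Fractional Boundary Conditions

### 4.1 Filtered Periodic and Reflexive Conditions

Let $d=1$ and $D=\lfloor n/2\rfloor$. Let $m(z)=\sum_{j=0}^Dm_jz^j$ be a real polynomial with $m_0=1$ and no zeros in $|z|\le1$. For a sequence $y$ on $\mathbb Z$ put $(M_\pm y)_i=\sum_jm_jy_{i\pm j}$. We impose periodicity or reflection on the filtered signal:
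$$(M_+y)_i=(M_-y)_{n+i}\qquad(i\in\mathbb Z),\quad\text{if }\sigma=0,\tag{4.1}$$
$$(M_+y)_{1-i}=(M_+y)_i,\quad(M_-y)_{n+i}=(M_-y)_{n+1-i}\qquad(i\ge1),\quad\text{if }\sigma=1.\tag{4.2}$$
Read outwards from $\Omega$, each equation contains one new value, with coefficient $m_0=1$. Each system therefore defines a boundary condition.

On the unit circle define
$$U(z)=\frac{m(1/z)}{m(z)}=\sum_{l\ge-D}U_lz^l,\qquad\boldsymbol\Gamma=(U_{1-i-j})_{i,j=1}^D,$$
with $U_l=0$ for $l<-D$. Then $|U|=1$, and $\boldsymbol\Gamma$ is a real symmetric Hankel matrix.

**Lemma 4.1** *We have $\|\boldsymbol\Gamma\|^2\le1-X^{-2}$, where*
$$X=1+\Big(\langle|m|^{-2}\rangle\sum_{k=0}^{D-1}\Big(\sum_{j>k}|m_j|\Big)^2\Big)^{1/2}.$$

**Proof:** Let $P_+$ be the orthogonal projection onto the nonnegative Fourier modes. For $x=\sum_{j=1}^Dx_jz^{j-1}$ put $y=P_+(Ux)$. The negative Fourier coefficients of $Ux$ are the entries of $\boldsymbol\Gamma\mathbf x$, so
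$$\|x\|^2=\|\boldsymbol\Gamma\mathbf x\|^2+\|y\|^2.$$
Multiplication by $1/\bar m$ preserves the span of the negative modes. Hence $x=mP_+(y/\bar m)$, and $\|x\|\le\|mP_+m^{-1}\|\|y\|$.

The operator $mP_+m^{-1}-P_+$ has kernel
$$\frac{m(z)-m(\zeta)}{m(\zeta)(1-z\bar\zeta)}=-\frac1{m(\zeta)}\sum_{k=0}^{D-1}z^k\sum_{j>k}m_j\zeta^{j-k}.$$
Its Hilbert–Schmidt norm is at most $X-1$. Thus $\|x\|\le X\|y\|$, and the result follows. $\square$

**Lemma 4.2 (Diagonalization)** *Conditions (4.1) and (4.2) are SD for their respective classes, with a diagonalizer $\mathbf Q=\mathbf V^{-1}$ having the following property. Apart from $1$, the eigenvalues of $\mathbf V\mathbf V^*$ are those of $\mathbf I\pm\boldsymbol\Gamma$ for (4.1), and those of $\mathbf I+\boldsymbol\Gamma$ for (4.2). In both cases $\operatorname{cond}\mathbf Q\le2X$.*

**Proof:** A nonconstant finite Blaschke product $\Theta$ satisfies $z\Theta'/\Theta=|\Theta'|>0$ on the unit circle. The equation $\Theta=1$ has $\deg\Theta$ simple roots, all on the circle. If $g$ is analytic near the circle, then
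$$\sum_{\Theta(z)=1}\frac{g(z)}{|\Theta'(z)|}=\sum_{k\in\mathbb Z}\langle g\Theta^k\rangle.\tag{4.3}$$
To see this, integrate $g/(z(\Theta-1))$ around a thin annulus containing the circle, and expand in a geometric series on each boundary component.

The function $B=z^nU$ is a Blaschke product of degree $n$ that vanishes at $0$ to order at least $n/2$. For $|l|<n$, therefore,
$$\langle z^lB\rangle=U_{-n-l},\qquad\langle z^lB^{-1}\rangle=U_{l-n},\qquad\langle z^lB^k\rangle=0\quad(|k|\ge2).\tag{4.4}$$

**Case I: $\sigma=0$.** If $B(z)=1$, the sequence $(z^i)$ satisfies (4.1). It is an eigenfunction of every convolution. Let $\mathbf V$ have the $n$ columns $|B'(z)|^{-1/2}(z^i)_{i=1}^n$. By (4.3) and (4.4),
$$(\mathbf V\mathbf V^*)_{ij}=\delta_{ij}+U_{|i-j|-n}.$$
After reversing the last $D$ coordinates, the second term becomes $\begin{pmatrix}0&\boldsymbol\Gamma\\\boldsymbol\Gamma&0\end{pmatrix}$ on the first and last $D$ coordinates, and is zero elsewhere.

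**Case II: $\sigma=1$.** Put $\psi_z(i)=U(z)z^i+z^{1-i}$. This is an eigenfunction of every symmetric convolution, and
$$(M_+\psi_z)_i=m(1/z)(z^i+z^{1-i}),\qquad(M_-\psi_z)_{n+i}=m(1/z)(Bz^i+B^{-1}z^{1-i}).$$
Thus $\psi_z$ satisfies (4.2) whenever $B(z)^2=1$. On the circle,
$$\psi_z(i)\overline{\psi_z(j)}=z^{i-j}+z^{j-i}+2\Re(Bz^{i+j-1-n}).$$
Applying (4.3) with $\Theta=B^2$ gives, for $1\le i,j\le n$,
$$\sum_{\Theta(z)=1}\frac{\psi_z(i)\overline{\psi_z(j)}}{2|\Theta'(z)|}=\delta_{ij}+U_{1-i-j}+U_{i+j-1-2n}.$$
The roots are $1$, $-1$ and $n-1$ conjugate pairs. Here $\psi_{-1}=0$, and $\psi_{\bar z}$ is a unimodular multiple of $\psi_z$. Merging conjugate terms writes the left side as $(\mathbf V\mathbf V^*)_{ij}$, where $\mathbf V$ has $n$ columns, each a multiple of some $\psi_z|_\Omega$. The right side is the identity plus two disjoint diagonal blocks, $\boldsymbol\Gamma$ and its reversal.

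In both cases Lemma 4.1 shows that $\mathbf V$ is invertible and that
$$(\operatorname{cond}\mathbf V)^2\le\frac{1+\|\boldsymbol\Gamma\|}{1-\|\boldsymbol\Gamma\|}\le4X^2.\qquad\square$$

**Example 1:** Let $m(z)=1-rz$ with $0\le r<1$. Condition (4.2) begins with $y_0=(1+r)y_1-ry_2$, which interpolates between reflection and antireflection. The only nonzero entry of $\boldsymbol\Gamma$ is $U_{-1}=-r$. Hence $\mathbf V\mathbf V^*=\operatorname{diag}(1-r,1,\dots,1,1-r)$ and $\operatorname{cond}\mathbf Q=(1-r)^{-1/2}$.

### 4.2 Choice of the Filter

Fix $\Lambda\ge1$ and put $r=1-\Lambda/n$. Let $m$ be the Taylor polynomial of degree $D$ of
$$\tilde m(z)=(1-rz)^\alpha,$$
so that $M_\pm$ are truncated, tempered Grünwald–Letnikov differences.

For real $a$, the coefficients $c_j^{(a)}$ of $(1-z)^a$ satisfy $|c_j^{(a)}|\le C_a(1+j)^{-a-1}$. On the closed unit disc we thus have $|m-\tilde m|\le C_\alpha' n^{-\alpha}$ and $|\tilde m|\ge(\Lambda/n)^\alpha$. Therefore
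$$|m/\tilde m-1|\le\eta:=C'_\alpha\Lambda^{-\alpha}.\tag{4.5}$$
We take $\Lambda$ large enough that $\eta\le1/2$. Then $m$ has no zeros in the closed disc.

**Lemma 4.3 (Accuracy)** *With this filter, (4.1) has order $\alpha$ and (4.2) has order $1+\alpha$. Their tensor powers have the same orders.*

**Proof:** Let $k=\lfloor\alpha\rfloor+1$. We first show that, for $|i|\le2n$,
$$|(M_\pm f_n)_i|\le Cn^{-\alpha}\|f\|_{C^k[-3,3]}.\tag{4.6}$$
Normalize the norm on the right to one. The forward differences of $g_j=r^jf(h(i\pm j))$ satisfy $\Delta^lg_j=O(n^{-l})$ for $l\le k$ and $0\le j\le D+1$. Summation by parts reads
$$\sum_{j=0}^Dc_j^{(a)}g_j=c_D^{(a-1)}g_{D+1}-\sum_{j=0}^Dc_j^{(a-1)}\Delta g_j .$$
Apply it $k$ times, starting with $a=\alpha$. Each boundary term $c_D^{(\alpha-1-l)}\Delta^lg_{D+1}$ is $O(n^{-\alpha})$. The remaining sum is bounded by
$$Cn^{-k}\sum_{j\le D}(1+j)^{k-\alpha-1}=O(n^{-\alpha}).$$
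This proves (4.6).

For each fixed $i$, the samples $f_n$ therefore satisfy (4.1) up to an error $O(n^{-\alpha})$. They satisfy (4.2) up to an error $O(n^{-1-\alpha})$, because (4.6) can be applied to $f(\cdot+hi)-f(\cdot+h(1-i))$, whose $C^k$ norm is $O(h)$.

Now solve the equations outwards from $\Omega$. Since $\sum|m_j|\le C$, induction gives two facts at every fixed distance from $\Omega$. The extension error is $O(n^{-\sigma-\alpha})$, and each extended value is a combination of interior values whose coefficients have bounded absolute sum. The first fact gives (2.1) for $d=1$. Together they give (2.1) for general $d$, by extending one coordinate at a time. $\square$

**Proof of Theorem 2.1(ii):** The tensor power is diagonalized by $\mathbf Q^{\otimes d}$, whose condition number is $(\operatorname{cond}\mathbf Q)^d$. In view of Lemma 4.3, it remains to estimate $\operatorname{cond}\mathbf Q$ for $d=1$.

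**Case I: $\alpha<1/2$.** Let $\tilde U=(1-r/z)^\alpha(1-rz)^{-\alpha}$ and $\tilde{\boldsymbol\Gamma}=(\tilde U_{1-i-j})_{i,j=1}^D$. On the circle, $|\tilde U|=1$ and $|\arg\tilde U|\le\pi\alpha$, so
$$|\tilde U-\cos\pi\alpha|\le\sin\pi\alpha.$$
The Hankel matrix is unchanged when a constant is subtracted from its symbol, and its norm is at most the supremum norm of the symbol. Thus $\|\tilde{\boldsymbol\Gamma}\|\le\sin\pi\alpha$.

Contracting the contour of the coefficient integral onto the cut $[0,r]$ gives
$$\tilde U_{-l}=-\frac{\sin\pi\alpha}\pi\int_0^rx^{l-1}\Big(\frac rx-1\Big)^\alpha(1-rx)^{-\alpha}\,dx\qquad(l\ge1).$$
Hence $-\tilde{\boldsymbol\Gamma}$ is the moment matrix of a positive measure and is positive semidefinite.

By (4.5), $|U-\tilde U|\le4\eta$, and so $\|\boldsymbol\Gamma-\tilde{\boldsymbol\Gamma}\|\le4\eta$. The spectrum of $\boldsymbol\Gamma$ therefore lies in $[-\sin\pi\alpha-4\eta,\ 4\eta]$. For sufficiently large $\Lambda$, Lemma 4.2 gives $\operatorname{cond}\mathbf Q\le\kappa_\sigma(\alpha)+\varepsilon$.

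**Case II: $\alpha\ge1/2$.** We have $\sum_{j>k}|m_j|\le C(1+k)^{-\alpha}$. By (4.5), also $|m(e^{\mathbf i\theta})|\ge c(|\theta|+h)^\alpha$ for $|\theta|\le\pi$. Thus
$$(X-1)^2\le C\int_0^\pi(\theta+h)^{-2\alpha}d\theta\ \sum_{k<D}(1+k)^{-2\alpha}.$$
The right side is $O(\log^2n)$ for $\alpha=1/2$ and $O(n^{2\alpha-1})$ for $\alpha>1/2$. The bound $\operatorname{cond}\mathbf Q\le2X$ completes the proof. $\square$

## 5 Application to the RSTLS Problem

Let $\mathcal L=\{\mathbf Q^{-1}\operatorname{diag}(\boldsymbol\lambda)\mathbf Q:\boldsymbol\lambda\in\mathbb C^\Omega\}$, with $\mathbf Q$ now scaled so that $\|\mathbf Q\|=1$. Denote the RSTLS objective over the complex field by $\Phi$, and define
$$\Phi_Q(\mathbf E,\mathbf x)=\|\mathbf Q\mathbf E\mathbf Q^{-1}\|_F^2+\|\mathbf Q((\mathbf A+\mathbf E)\mathbf x-\mathbf b)\|^2+\rho\|\mathbf Q\mathbf L\mathbf x\|^2.$$
Suppose that $\mathbf A,\mathbf L\in\mathcal L$ and $\operatorname{Null}(\mathbf A)\cap\operatorname{Null}(\mathbf L)=\{\mathbf 0\}$. In the variables $\mathbf Q\mathbf x$ and $\mathbf Q\mathbf E\mathbf Q^{-1}$, minimizing $\Phi_Q$ is an RSTLS problem with diagonal matrices. By [2, Theorems 3.1 and 4.2(ii)], it separates into single-variable problems and its minimum is attained. The algorithm of [2] applies unchanged.

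**Proposition 5.1** *Under these assumptions, every minimizer of $\Phi_Q$ satisfies $\Phi\le(\operatorname{cond}\mathbf Q)^2\inf\Phi$.*

**Proof:** Put $\kappa=\operatorname{cond}\mathbf Q$. For every vector, $\|\mathbf Q\mathbf v\|\le\|\mathbf v\|\le\kappa\|\mathbf Q\mathbf v\|$. For $\mathbf E\in\mathcal L$ with eigenvalues $\boldsymbol\lambda$, Schur's inequality and submultiplicativity give $\|\boldsymbol\lambda\|\le\|\mathbf E\|_F\le\kappa\|\boldsymbol\lambda\|$. Hence $\Phi_Q\le\Phi\le\kappa^2\Phi_Q$, and the claim follows. $\square$

**Example 2:** Take $\alpha=1/6$. For symmetric PSFs, (4.2) has order $7/6$, and for large $\Lambda$ Proposition 5.1 guarantees the factor $2^d+\varepsilon$. For general PSFs, (4.1) has order $1/6$ with the factor $3^d+\varepsilon$.

**Remark 5.1** *For $\alpha<1/2$ the transforms are fast. Products with $\mathbf V$ and $\mathbf V^*$ are nonuniform Fourier transforms [7], and $\mathbf Q=\mathbf V^*(\mathbf V\mathbf V^*)^{-1}$. The matrix $\mathbf V\mathbf V^*$ is the identity plus Hankel blocks and has bounded condition number. Once the nodes, weights and $\boldsymbol\Gamma$ have been computed, a one-dimensional transform costs $O(n\log n)$ operations at fixed accuracy.*

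**Remark 5.2** *Theorem 2.1 limits methods based on a common diagonalizer. It does not exclude other RSTLS algorithms for more accurate boundary conditions. Two quantitative questions remain open: the exact growth rate at $\alpha=1/2$, and, for $d\ge2$, the position of the optimal condition number between the one-dimensional bound and its $d$-th power.*
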